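# A Short Proof of the Generalization Bound for Contrastive Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Yi, Zhao and Jiang (2023) bound the downstream error of a contrastive encoder by $(1-\sigma)+R_\varepsilon$, provided that its class centers are sufficiently far apart. We prove their theorem, with its original constants, by averaging one pointwise inequality on the unit sphere. The argument needs only the triangle and Cauchy–Schwarz inequalities, linearity of expectation, and the union bound. It also closes a gap: the published proof loses a factor of two in one term, and the resulting intermediate inequality is false. At no extra cost, our proof removes the square root from the condition on the class centers.

## 1 Introduction

Contrastive Self-Supervised Learning (SSL) trains an encoder to give similar representations to augmented views of the same sample. Huang et al. (2023) explain why such an encoder can classify well. Their main result, reproduced as Theorem 1 below, derives an error bound from three properties: *alignment* of views, *divergence* of class centers, and *concentration* of the augmented data.

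Their proof estimates two scores of a well-behaved sample. It first splits the sample's own class center into good and bad contributions to bound the correct score from below. It then converts that bound into a distance, which bounds each competing score from above. Finally, it compares the two estimates, allowing for the unequal norms of the centers.

We use a single quantity instead: *the mean squared distance from one class to the center of another*. The divergence condition says that this quantity is large. We show that one misclassified well-behaved sample forces it to be small. For this, we subtract from the squared distance a term of mean zero, chosen so that the difference is nonpositive at the misclassified sample. The difference is then small near that sample and bounded everywhere, and averaging completes the argument. No center is decomposed and neither score is estimated.

This note thus provides: 1) a short, self-contained proof of the theorem over its whole parameter range; 2) a justification of the stated constants, which the published calculation does not deliver; 3) a weaker sufficient condition, linear in the alignment and concentration parameters.

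## Related Work

**Guarantees from $(\sigma,\delta)$-Augmentation.** The setting and the theorem are due to Huang et al. (2023). We keep two elementary ideas from their proof: discarding badly behaved samples by a union bound, and joining two good samples through their closest views. Joshi and Mirzasoleiman (2023) apply the theorem to subset selection. Duan et al. (2024, Lemma A.1) give a variant for encoders whose norm lies between two constants. Jiao et al. (2026) obtain a nearest-center guarantee through a within-class radius, under a different separation hypothesis. We know of no earlier complete proof with the constants of Theorem 1.

**Other Bounds for Mean Classifiers.** Waida et al. (2023) work with kernels and prove a different bound, in which divergence enters the error estimate itself. They present its linear-kernel case as a refinement of Theorem 1. Galanti et al. (2022) and Luthra et al. (2026) control nearest-center error by variances relative to distances between centers. Our general device, shifting a function by a mean-zero linear term before bounding it pointwise, is classical in moment problems. It underlies Cantelli's inequality, for example.

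## 2 Problem Formulation

A random sample $x$ belongs to exactly one of the classes $C_1,\dots,C_K$, where $p_k:=\mathbb P[x\in C_k]>0$. Each sample has a set of views $A(x)$, which contains $x$ and carries a probability distribution. All sets and maps are taken to be measurable, and $\|\cdot\|$ is the Euclidean norm. The encoder $f$ is $L$-Lipschitz and has constant norm $\|f\|=r>0$.

To describe class $k$ in the embedding space, draw $x$ from $C_k$, draw a view $x'\in A(x)$, and put $Y_k:=f(x')$. The class centers and the nearest neighbor classifier are

$$
\mu_k:=\mathbb E\,Y_k,\qquad G_f(x):=\arg\min_{k\in[K]}\|f(x)-\mu_k\|,
$$

with ties broken arbitrarily. We wish to bound

$$
\operatorname{Err}(G_f):=\sum_{k=1}^K\mathbb P[x\in C_k,\ G_f(x)\ne k].
$$

## 3 Generalization Guarantee via Mean Squared Distance

We first recall the notions of Huang et al. (2023). The augmented distance is

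$$
d_A(x_1,x_2):=\min_{x_1'\in A(x_1),\ x_2'\in A(x_2)}\|x_1'-x_2'\|.
$$

**Definition 1 ($(\sigma,\delta)$-Augmentation).** Let $\sigma\in(0,1]$ and $\delta\ge0$. We call $A$ a $(\sigma,\delta)$-augmentation if every class $C_k$ contains a *main part* $C_k^0$, of probability at least $\sigma p_k$, in which any two samples have augmented distance at most $\delta$.

Fix such an augmentation and any $\varepsilon\ge0$. Alignment is measured by

$$
S_\varepsilon:=\{x:\ \|f(x_1)-f(x_2)\|\le\varepsilon\ \text{ for all }x_1,x_2\in A(x)\},
\qquad R_\varepsilon:=\mathbb P[x\notin S_\varepsilon].
$$

Call a sample of class $\ell$ *good* if it lies in $C_\ell^0\cap S_\varepsilon$. The first lemma says that a class is close, on average, to each of its good samples.

**Lemma 3.1.** *For every $x_0\in C_\ell^0\cap S_\varepsilon$,*

$$
\mathbb E\min\Big\{1,\frac{\|Y_\ell-f(x_0)\|}{r}\Big\}\le
\kappa_\ell:=(1-\sigma)+\frac{R_\varepsilon}{p_\ell}+\sigma\,\frac{L\delta+2\varepsilon}{r}.
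$$

The second lemma transfers this closeness to any center that the sample likes at least as much as its own.

**Lemma 3.2.** *Let $Y$ be a random unit vector with mean $u$, let $\|z\|=1$, and let $\|v\|\le1$. If $\|z-v\|\le\|z-u\|$, then*

$$
\mathbb E\|Y-v\|^2\le 5\,\mathbb E\min\{1,\|Y-z\|\}.
$$

Chaining the two inequalities gives the theorem.

**Theorem 1 (stated by Huang et al., 2023).** *Let $A$ be a $(\sigma,\delta)$-augmentation, and set*

$$
\rho_{\max}:=2(1-\sigma)+\frac{R_\varepsilon}{\min_\ell p_\ell}+\sigma\,\frac{L\delta+2\varepsilon}{r},
\qquad
\Delta_\mu:=1-\min_k\frac{\|\mu_k\|^2}{r^2}.
$$

*Suppose that, for all $\ell\ne k$,*

$$
\mu_\ell^\top\mu_k<r^2\Big(1-\rho_{\max}-\sqrt{2\rho_{\max}}-\frac{\Delta_\mu}{2}\Big).\tag{1}
$$

*Then $\operatorname{Err}(G_f)\le(1-\sigma)+R_\varepsilon$.*

Appendix A contains the complete proofs of all three statements. It also shows that (1) can be replaced by the weaker condition

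$$
\mu_\ell^\top\mu_k<r^2\Big(1-\frac52\kappa_\ell-\frac{\Delta_\mu}{2}\Big)\qquad\text{for all }\ell\ne k.\tag{2}
$$

The square root enters our proof only at the end, to match the form of (1). The coefficient $5/2$ in (2) cannot be lowered below $2$ (Appendix B).

### 3.1 Comparison with the Original Proof

Let $\rho_\ell$ denote $\rho_{\max}$ with $p_\ell$ in place of the smallest class probability. The proof of Lemma 3.2 in Huang et al. (2023) rests on the claim that every good sample $x_0$ of class $\ell$ satisfies

$$
f(x_0)^\top\mu_\ell\ge r^2(1-\rho_\ell).\tag{3}
$$

Write $t=R_\varepsilon/p_\ell$ and $a=(L\delta+2\varepsilon)/r$. Their calculation reaches $r^2$ times the expression

$$
(\sigma-t)(1-a)-(1-\sigma+t)=2\sigma-1-2t-(\sigma-t)a,
$$

but records $-t$ in place of $-2t$. Inequality (3) is in fact false, even under (1), as Appendix B shows. Restoring the factor doubles the $R_\varepsilon$ term in $\rho_{\max}$ and yields a weaker theorem. Our proof does not use (3), and shows that the original statement is correct as it stands.

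# Appendix

## A Proofs for Section 3

Dividing $f$, $L$ and $\varepsilon$ by $r$, we may assume that $r=1$.

**Proof of Lemma 3.1.** Put $a=L\delta+2\varepsilon$ and $t=R_\varepsilon/p_\ell$. The sample $x$ that generates $Y_\ell$ is good with probability at least $\sigma-t$. When it is good, passing through the closest views of $x$ and $x_0$ gives $\|Y_\ell-f(x_0)\|\le\varepsilon+L\delta+\varepsilon=a$. Hence

$$
\mathbb E\min\{1,\|Y_\ell-f(x_0)\|\}
\le 1-(\sigma-t)\max\{0,1-a\}
\le 1-\sigma(1-a)+t=\kappa_\ell.\qquad\square
$$

**Proof of Lemma 3.2.** For unit vectors $y$, define

$$
\varphi(y):=\|y-v\|^2-(y-u)^\top(z-u).
$$

Since $\mathbb EY=u$, we have $\mathbb E\varphi(Y)=\mathbb E\|Y-v\|^2$. By hypothesis $\varphi(z)\le0$. As $\|y\|=\|z\|=1$ and $\|u\|,\|v\|\le1$,

$$
\varphi(y)\le\varphi(y)-\varphi(z)=(y-z)^\top(u-z-2v)\le4\|y-z\|.
$$

Also, the inequality $-b^\top c\le\frac14\|b-c\|^2$ gives

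$$
\varphi(y)\le\|y-v\|^2+\tfrac14\|y-z\|^2\le5.
$$

Thus $\varphi(Y)\le5\min\{1,\|Y-z\|\}$, and we take expectations. $\square$

**Proof of Theorem 1.** Samples that are not good have total probability at most $(1-\sigma)+R_\varepsilon$, so it suffices to show that every good sample is classified correctly. Suppose that a good sample $x_0$ of class $\ell$ is assigned to $k\ne\ell$. Apply Lemma 3.2 with $Y=Y_\ell$, $z=f(x_0)$ and $v=\mu_k$, followed by Lemma 3.1:

$$
D:=2-\Delta_\mu-2\mu_\ell^\top\mu_k
\le 1+\|\mu_k\|^2-2\mu_\ell^\top\mu_k
=\mathbb E\|Y_\ell-\mu_k\|^2\le5\kappa_\ell.
$$

This already contradicts (2). To contradict (1), note that $D\le5\rho_{\max}$ and $D\le4$, so also $D\le\sqrt{20\rho_{\max}}$. Therefore

$$
D\le\tfrac25\cdot5\rho_{\max}+\tfrac35\sqrt{20\rho_{\max}}
\le2\rho_{\max}+2\sqrt{2\rho_{\max}},
$$

whereas (1) says exactly that $D>2\rho_{\max}+2\sqrt{2\rho_{\max}}$. $\square$

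## B Additional Examples

These examples are not needed for the proof. All have $r=1$. In the first two, the input space is $\{0,1,2,3\}\subset\mathbb R$, the encoder takes values $\pm1$, and $L=2$, $\delta=\varepsilon=0$, $p_1=p_2=\frac12$, $0<t<\frac12$.

**Inequality (3) Can Fail.** Let $C_1=\{0,1\}$, where the point $1$ has conditional probability $t$, and let $C_2=\{3\}$. Take $A(0)=\{0\}$, $A(1)=\{0,1,2\}$ and $A(3)=\{3\}$, with views drawn uniformly. Set $f(0)=1$ and $f=-1$ elsewhere.

This is a $(1,0)$-augmentation with $R_0=t/2$, so $\rho_1=\rho_{\max}=t$. The sample $0$ is good, yet

$$
f(0)\,\mu_1=1-\tfrac43t<1-\rho_1.
$$

Condition (1) holds for small $t$, because its left side tends to $-1$ and its right side tends to $1$.

**The Coefficient in (2) Must Be at Least 2.** Let $C_1=\{0,1\}$ and $C_2=\{2,3\}$, where each odd point has conditional probability $t$. Take $A(x)=\{x\}$ and $f(x)=(-1)^x$. With main parts $\{0\}$ and $\{2\}$, we have $\sigma=1-t$, $R_0=0$ and $\kappa_1=\kappa_2=t$. Both centers equal $1-2t$, so

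$$
\mu_1\mu_2+\tfrac12\Delta_\mu=1-2t+2t^2.
$$

For any $c<2$, this is less than $1-ct$ when $t$ is small. Thus (2) holds with $c$ in place of $5/2$. However, breaking ties toward class $1$ gives error $\frac12>t=(1-\sigma)+R_0$.

**A Radius Bound Alone Does Not Suffice.** Lemma 3.1 implies $\|f(x_0)-\mu_\ell\|\le2\rho_{\max}$, and one might hope to finish from this bound and (1) alone. Consider, however, $\rho_{\max}=\frac35$ and the unit vectors

$$
z=(1,0),\qquad \mu_1=\big(\tfrac7{25},\tfrac{24}{25}\big),\qquad \mu_2=\big(\tfrac7{25},-\tfrac{24}{25}\big).
$$

Here $\|z-\mu_1\|=2\rho_{\max}$ and $\Delta_\mu=0$. Condition (1) holds because $\mu_1^\top\mu_2=-\frac{527}{625}<\frac25-\sqrt{6/5}$, yet $z$ is equidistant from the two centers. This is why Lemma 3.2 uses the truncated distance to the whole class, rather than the distance to its center.
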